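# Noisy Gradient Flow on One-hidden-layer Networks Learns Multi-index Teachers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-hidden-layer networks in the mean-field scaling, with neurons on the sphere and a fixed second layer, trained by projected gradient flow with a vanishing amount of Langevin noise. For a Hermite activation of even degree $k\ge4$, we prove that the network learns every teacher whose neurons span a subspace of bounded dimension. This holds from every initialization, with width, sample size and time $d^{O(k)}$. Nothing is assumed about the number, separation or symmetry of the teacher neurons, but the output scale must exceed an explicit constant. For general even activations and output scale one, we prove polynomial-time learning of realizable radial targets, including single-index models whose link differs from the activation. An explicit teacher shows that neither the condition on the activation nor the condition on the scale can be dropped from the first result. The proofs rest on a conditional form of propagation of chaos that needs no stability assumption, local convexity or log-Sobolev inequality.

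## 1 Introduction

**The Mean-field Regime.** This paper concerns the network
$$f(x)=\frac Am\sum_{i=1}^m\sigma(w_i\cdot x),\qquad w_1,\dots,w_m\in\mathbb S^{d-1},\tag{1.1}$$
where the output scale $A$ is a constant. As $m\to\infty$, gradient training becomes a Wasserstein gradient flow of a convex functional [CB18, MMN18]. This description captures feature learning. It does not say which targets can be learned when width and time are polynomial in $d$.

The question is hardest when $\sigma$ has information exponent $k>2$. A random neuron then needs time of order $d^{k/2-1}$ to find the target, far beyond the logarithmic horizon of Grönwall estimates.

**Propagation of Chaos.** Glasgow, Wu and Bruna [GWB25] coupled (1.1) to its infinite-width limit for polynomial time, under stability, local strong convexity and symmetry assumptions. They verified these assumptions for one teacher neuron. They also noted that training is not understood for examples as simple as two non-orthogonal teacher neurons or a ring. Teachers on a manifold and misspecified links were left open. The later uniform-in-time theorem of Glasgow and Bruna [GB26] gives polynomial width when the square root of the loss has time integral $O(\log d)$, which excludes a polynomial plateau.

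With Langevin noise, global convergence and uniform propagation of chaos follow from a log-Sobolev inequality [Chi22, NWS22, CRW22]. At the low temperatures needed here, the resulting time bounds are exponential in the dimension [MWE24].

### 1.1 Our Contributions

We train (1.1) on the squared loss at temperature $\lambda\asymp d^{-k/2}$, with no penalty, annealing, restart or layer-wise phase.

1. **Conditional propagation of chaos (Theorem 1).** Outside a set of times of polynomial length, a polynomial-width network is close to a random approximate equilibrium of the mean-field equation. This holds for every initialization.
2. **Arbitrary teachers (Theorem 2).** With an even Hermite activation and $A$ above an explicit constant, the network learns every low-dimensional teacher with $d^{O(k)}$ resources. For an arbitrary multi-index target, it asymptotically matches the best network with nonnegative output weights.
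3. **General even activations (Theorem 3).** With $A=1$, the network learns every realizable radial target. This includes the circle, sufficiently fine rings, and realizable misspecified single-index models.
4. **Lower bound (Theorem 4).** If $A=1$, or if $\sigma$ mixes two Hermite degrees, the network can stay trapped for exponential time.

**Remark.** To our knowledge, Theorem 2 is the first polynomial-time guarantee for this model with teacher neurons in arbitrary position, even at infinite width. Unlike [GWB25], it uses noise and does not track the trajectory during the plateau.

We borrow three ideas. Small Fisher information replaces mixing, as in [BCE+22, LMR+24]. A measure is decomposed by observing it through a Gaussian channel, as in [Eld20, EM22]. Finally, homogeneity lets a small amount of mass exploit a direction of descent, as in [CB18].

**Outline.** Section 2 gives the setting and Section 3 the results. Section 4 reduces them to statements about approximate equilibria. Section 5 discusses the assumptions. The appendices contain the remaining proofs.

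**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal N(0,I_d))$, and for their Frobenius counterparts on tensors. The Euclidean norm is $|\cdot|$. Densities on the sphere are relative to the uniform probability measure $\omega$, and $\nabla$ is the spherical gradient. Constants $C,c>0$ may depend on the parameters $\sigma,r,A,C_{\rm reg},\beta,\gamma$ introduced below. They do not depend on $d,m,n,t$, on the initialization, or otherwise on the target.

## 2 Setting and Preliminaries

### 2.1 Noisy Projected Gradient Dynamics

Let $h_j=\mathrm{He}_j/\sqrt{j!}$, and expand $\sigma=\sum_{j\ge k}c_jh_j$ with $c_k\neq0$. The features $\phi(w)=\sigma(w\cdot x)$, viewed as functions of $x$, satisfy
$$\langle\phi(w),\phi(w')\rangle=q(w\cdot w'),\qquad q(u)=\sum_j c_j^2u^j .$$
In particular, $\|\phi(w)-\phi(w')\|^2\le q'(1)|w-w'|^2$.

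**Assumption Regularity** (in force throughout).

- **R1.** The activation $\sigma$ is even and $k\geq4$. Either $\sigma$ is a polynomial of degree $K$, or $\sigma,\sigma',\sigma''$ are bounded and $q(3)<\infty$. In the second case we set $K=k$.
- **R2.** We have $x\sim\mathcal N(0,I_d)$ and $\mathbb Ey^4\le C_{\rm reg}$. The target $f^*(x)=\mathbb E[y\mid x]$ depends only on the projection of $x$ onto a subspace $V$ of dimension $r$.

For a probability measure $\rho$ on the sphere, define
$$f_\rho=A\!\int\!\phi\,d\rho,\qquad L(\rho)=\tfrac12\|f_\rho-f^*\|^2,\qquad U_\rho(w)=\langle f^*-f_\rho,\phi(w)\rangle .$$
We identify $W=(w_1,\dots,w_m)$ with its empirical measure.

Up to the constant $\frac12\|f^*\|^2$, both $L$ and $U$ are built from the functions $\mathbb E[y\sigma(w\cdot x)]$ and $\mathbb E[\sigma(w\cdot x)\sigma(w'\cdot x)]$. Replacing these by averages over $n$ independent samples defines $\hat L$ and $\hat U$. Let $\epsilon_n$ be the largest error, over $w$ and $w'$, in these two functions and their $w$-gradients.

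**Lemma 1 (Sampling error).** $\mathbb E\epsilon_n\le Cd^K/\sqrt n$.

The training process $W_t$ is the diffusion on $(\mathbb S^{d-1})^m$ with generator
$$\sum_{i=1}^m\big(\nabla\hat U_W(w_i)\cdot\nabla_i+\lambda\Delta_i\big).$$
It is reversible for the measure $\pi\propto e^{-m\hat L/(A\lambda)}\omega^{\otimes m}$. We write $f_t=f_{W_t}$. The case $A=1$, $\lambda=0$ is the projected gradient flow of [GWB25].

### 2.2 Approximate Equilibria

For a smooth positive density $\rho$, define
$$\mathcal D(\rho)=\int|\lambda\nabla\log\rho-\nabla U_\rho|^2\,d\rho .$$
This is the mean squared velocity of the infinite-width dynamics at $\rho$. It vanishes at equilibrium, but it is also small at metastable states, which may have large loss.

## 3 Main Results

### 3.1 Intuition and Key Challenges

**Avoiding Trajectories.** With several teacher neurons, student neurons can pass near strict saddles and clusters can split. Both effects can amplify a coupling error exponentially. We therefore never compare two trajectories. Energy dissipation forces the network to be nearly at rest most of the time, and we classify the states in which it can rest.

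**Dormant Neurons.** Call a neuron *dormant* if its projection onto $V$ has size $O(d^{-1/2})$. As observed in [GWB25], a high information exponent makes such neurons leave the equator at widely different times. We use them as a reserve. If the residual is positive in some direction of $V$, a dormant neuron eventually escapes along it. A resting state that still has dormant neurons therefore satisfies a global optimality condition. The main difficulty is to show that the reserve cannot be used up.

### 3.2 Theorem Statements

Below, $\mathbb E$ averages over all randomness except the training sample.

**Theorem 1 (Conditional propagation of chaos).** Let $0<\lambda\le1/d$ and $\epsilon_n\le1$. Put $\delta_m=(\lambda d/m)^{2/3}$ and $e_\lambda=\lambda d\log(2/\lambda)$. For every width and initial law, there are random smooth positive densities $\rho_t$, defined jointly with $W_t$, and a function $D\ge0$ such that, for all $t\geq1$,
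$$\mathbb E\|f_t-f_{\rho_t}\|^2\le C\delta_m,\qquad \mathbb E\mathcal D(\rho_t)\le4D(t)+C(\delta_m+\epsilon_n^2),\qquad\int_1^\infty\! D\le C(1+e_\lambda).$$
Moreover, $\mathbb EL(W_t)\le\mathbb EL(W_{t'})+C(\epsilon_n+e_\lambda)$ whenever $t\ge t'\ge1$.

The learning results use the following scaling, with $\beta>0$ fixed:
$$\lambda=\beta d^{-k/2},\qquad m\ge d^{3k},\qquad n\ge d^{4K},\qquad t\ge d^{2k}.\tag{3.1}$$
"With high probability" refers to an event of probability at least $1-C/\sqrt d$ over the sample. On this event, the bounds hold for all such $m,t$ and all initial laws.

When $\sigma=h_k$, define symmetric $k$-tensors $T,J$ on $V$ by
$$\langle T,w^{\otimes k}\rangle=\langle f^*,\phi(w)\rangle,\qquad \langle J,a^{\otimes k}\rangle=|a|^k\quad(a\in V).$$
Set
$$A_0=\frac{\langle T,J\rangle+\|T\|\|J\|}2,\qquad \mathrm{OPT}=\inf_{\mu}\Big\|\int\phi\,d\mu-f^*\Big\|^2,$$
where $\mu$ ranges over all finite nonnegative measures on $\mathbb S^{d-1}$.

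**Theorem 2 (Arbitrary teachers).** Let $\sigma=h_k$ and $A\ge A_0+\gamma$ with $\gamma>0$. There is $\beta_0=\beta_0(k,r,A,\gamma)>0$ such that the following holds for each $\beta\le\beta_0$ and all large $d$. Under (3.1), with high probability,
$$\mathbb E\|f_t-f^*\|^2\le\mathrm{OPT}+C(\log d)^{-2/k}.$$

A *teacher* is a target $f^*=\int\phi\,d\rho^*$, where $\rho^*$ is any probability measure on the unit sphere of $V$. For a teacher, $\mathrm{OPT}=0$, $\langle T,J\rangle=1$ and $\|T\|\le1$.

For $\theta$ uniform on that sphere, $\mathbb E\theta^{\otimes k}=(\mathbb E\theta_1^k)J$. Hence
$$\|J\|^2=\frac1{\mathbb E\theta_1^k}=\frac{r(r+2)\cdots(r+k-2)}{(k-1)!!}\le r^{k/2}.$$
So any $A>(1+r^{k/4})/2$ works for all teachers at once. For $k=4$, the choice $A=4/3$ covers any two teacher neurons and any ring.

### 3.3 Application to General Activations

Call $f^*$ *realizable and radial* if
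$$f^*(x)=\int\mathbb E_{g\sim\mathcal N(0,1)}\,\sigma\big(a\cdot x+\sqrt{1-|a|^2}\,g\big)\,d\nu^*(a)$$
for a rotation-invariant probability measure $\nu^*$ on the unit ball of $V$.

For $r=1$, this includes the single-index model of [GWB25], as well as links different from $\sigma$. For $r=2$, it includes the uniform teacher on a circle. If $\sigma$ is a polynomial, a ring of more than $K/2$ equally spaced lines defines the same function as the circle.

**Theorem 3 (Radial targets).** Let $A=1$ and $\beta>0$. There is a sequence $\varepsilon_d\to0$ such that, for every realizable and radial $f^*$, under (3.1) and with high probability,
$$\mathbb E\|f_t-f^*\|^2\le\varepsilon_d .$$

**Corollary 2 (Late-time propagation of chaos).** Let $f_t^{\rm MF}$ be the infinite-width, infinite-data network at the same temperature. In Theorem 2 with $\mathrm{OPT}=0$, and in Theorem 3, with high probability,
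$$\sup_{t\ge d^{2k}}\mathbb E\|f_t-f^{\rm MF}_t\|^2\to0\quad\text{as }d\to\infty .$$

*Proof.* The proofs of both theorems allow $\epsilon_n=0$ and are uniform in $m$. For fixed $d,t$ and independent initialization, the empirical measure of a particle system with smooth interactions converges to its mean-field limit as $m\to\infty$ [Szn91]. Thus $f_t^{\rm MF}$ obeys the same loss bounds, and the triangle inequality concludes. ∎

## 4 Overview of Proof Ideas

### 4.1 Conditioning and Symmetry

In Theorem 1, $\rho_t$ is the law of a randomly chosen neuron given a slightly noisy observation of $f_t$. The observation almost determines the potential felt by that neuron. It reveals little about the neuron itself, whose influence on $f_t$ is $O(1/m)$.

The initialization is arbitrary, so $\rho_t$ has no symmetry a priori. Small $\mathcal D$ restores it.

**Lemma 3 (No symmetry breaking).** Let $\mathcal G$ be $SO(V^\perp)$ or $SO(V)\times SO(V^\perp)$, and suppose that $f^*$ is $\mathcal G$-invariant. If $\lambda\le1$, the $\mathcal G$-average $\bar\rho$ of a smooth positive density $\rho$ satisfies
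$$\|f_\rho-f_{\bar\rho}\|^2+\mathcal D(\bar\rho)\le C\,\mathcal D(\rho)/\lambda .$$

Call a smooth positive density $\rho$ a *resting state* if it is $SO(V^\perp)$-invariant and $\mathcal D(\rho)\le\lambda^2$, where $\lambda=\beta d^{-k/2}$.

### 4.2 Resting States Have Small Loss

For a Hermite activation, a neuron at intermediate distance from $V$ is unstable in the radial direction. Hence most neurons in a resting state are either dormant or close to $V$. Those close to $V$ carry total output weight at most about $A_0$. When $A>A_0$, a positive fraction must therefore be dormant.

**Proposition 4.** Under the hypotheses of Theorem 2, every resting state satisfies $\|f_\rho-f^*\|^2\le\mathrm{OPT}+C(\log d)^{-2/k}$.

For radial targets, the problem reduces to an interval. There, Descartes' rule of signs excludes stable states with nonzero loss.

**Proposition 5.** Under the hypotheses of Theorem 3, $\|f_\rho-f^*\|\to0$ as $d\to\infty$, uniformly over targets and over $SO(V)$-invariant resting states.

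### 4.3 Proof of Theorems 2 and 3

By Lemma 1 and Markov's inequality, $\epsilon_n\le d^{1/2-k}$ with high probability. Theorem 1 gives a time $t'\in[1,d^{2k}]$ with $D(t')\le Cd^{-2k}$. Since $\delta_m\le d^{-2k}$ and $k\ge4$,
$$\mathbb E\mathcal D(\rho_{t'})\le Cd^{1-2k}\le C\lambda^3/d .$$
Thus $\mathcal D(\rho_{t'})\le\lambda^3/\sqrt d$, except with probability $C/\sqrt d$.

On this event, apply Lemma 3, using the first group for Theorem 2 and the second for Theorem 3. For large $d$, the average $\bar\rho_{t'}$ is a resting state and $\|f_{\rho_{t'}}-f_{\bar\rho_{t'}}\|\le\lambda$.

All losses are bounded by $C$. Hence $\mathbb E\|f_{t'}-f^*\|^2$ exceeds the bound of Proposition 4 or 5 by at most $C/\sqrt d$. The last part of Theorem 1 extends this to all $t\ge t'$, because $\epsilon_n+e_\lambda\le C(\log d)/d$. ∎

## 5 Discussion of the Assumptions

### 5.1 Activation and Output Scale

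Theorems 2 and 3 cannot be merged into one statement about all activations and all teachers.

**Theorem 4 (Traps).** Let $\sigma=c_4h_4+c_6h_6$ with $c_6\ne0$. Suppose that $A=1$, or that $A>1$ and $c_4\neq0$. There is a teacher with finitely many neurons and $r=19$ for which the following holds. If $\lambda=\beta d^{-k/2}$, $d$ is large, $d\le m\le e^d$ and $\epsilon_n\le1/d$, then some initial law has
$$\mathbb E\|f_t-f^*\|^2\ge c\qquad\text{for all }t\le e^d .$$

Taking $c_4=0$ shows that Theorem 2 fails at $A=1$. Taking $c_4\ne0$ shows that, for this mixed activation, no constant scale suffices. In the trap, the student has found every teacher neuron but has divided its mass among them incorrectly.

### 5.2 Noise, Accuracy and Exponents

Our proofs need $\lambda>0$ and do not settle the noiseless case. Time is continuous, $r$ is fixed, and the error vanishes only slowly with $d$. The exponents in (3.1) are not optimized. Theorem 2 is an optimization guarantee, and we claim no improvement in sample size over polynomial regression.

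## 6 Conclusion

For even Hermite activations, a constant amount of spare output mass and a vanishing amount of noise suffice to learn every low-dimensional teacher with polynomial resources. It remains open whether the noise can be removed, and whether uniform initialization avoids traps like those of Theorem 4.

## A Additional Related Works

**Gradient-based learning of multi-index models.** Polynomial guarantees for the squared loss are known for certain quartic single-index targets [MZD+23] and for orthogonal teachers [RNWL25, ZXDF26]. Two-neuron ReLU teachers are studied in [LLWW26]. With the correlation loss, neurons can converge to the average of nearby teacher neurons [ŞBH24], so interaction between neurons matters in our setting. Non-orthogonal tensors are decomposed in [WWL+20] by a modified gradient method with unconstrained components and re-initialization. Symmetric spurious minima in tensor decomposition are studied in [ABF+21].

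**Langevin training.** The statistical properties of the mean-field Langevin equilibrium are analyzed in [MWE24, SWLS26]. The first of these also obtains polynomial time on positively curved parameter spaces, under an entropy assumption on the target. We do not prove convergence to equilibrium. Our temperature matches the step-size scale of online SGD in [BGJ21].

## B Proofs for the Finite-Width Dynamics

### B.1 Proof of Lemma 1

Suppose first that $\sigma$ is a polynomial. Let $\Psi(x)\in\mathbb R^N$ list the orthonormal Hermite polynomials of degree at most $K$, so $N\le Cd^K$. The features and their first derivatives have bounded coefficient vectors in this basis. Writing $\hat{\mathbb E}$ for the sample mean, we get
$$\epsilon_n\le C\|\hat{\mathbb E}\Psi\Psi^\top-I\|+C|\hat{\mathbb E}y\Psi-\mathbb Ey\Psi| .$$
Gaussian hypercontractivity gives $\mathbb E|\Psi|^4\le9^KN^2$. So both terms have expectation at most $CN/\sqrt n$.

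In the bounded case, consider the two functions and their Euclidean partial derivatives in $w$. Each averages a bounded Lipschitz function of $(w\cdot x,w'\cdot x)$, multiplied by one of $1,y,x_i,yx_i$.

The contraction inequality of [Mau16] states that, for $\ell_j$-Lipschitz maps $G_j:\mathbb R^2\to\mathbb R$,
$$\mathbb E\sup_\theta\sum_j\varepsilon_jG_j(u_j(\theta))\le\sqrt2\,\mathbb E\sup_\theta\sum_j\ell_j\,\varepsilon_j'\cdot u_j(\theta),$$
where $\varepsilon_j\in\{\pm1\}$ and $\varepsilon'_j\in\{\pm1\}^2$ are independent and uniform. Together with symmetrization, this bounds the expected supremum of each deviation by $C\sqrt{d/n}$. Summing over coordinates gives $Cd^{3/2}/\sqrt n\le Cd^K/\sqrt n$. ∎

### B.2 Proof of Theorem 1

**Entropy.** For $t>0$, ellipticity gives $W_t$ a smooth positive density $P_t$. By the expansion in spherical harmonics, the kernel of $e^{\tau\Delta}$ is at most
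$$\sum_{j\geq0}\binom{j+d-1}{j}e^{-\tau j}=(1-e^{-\tau})^{-d}.$$

Run the dynamics for time $\lambda$ from a fixed configuration. Each drift is bounded by $C$, so Girsanov's theorem bounds the relative entropy with respect to the driftless process by $Cm$. The driftless process ends with density at most $(2/\lambda^2)^{md}$. Adding these two contributions, and using the Markov property and convexity of entropy, gives
$$0\le\frac\lambda m\mathrm{KL}(P_t\,|\,\omega^{\otimes m})\le Ce_\lambda\qquad(t\ge1).\tag{B.1}$$

**Dissipation.** Put $\mathcal F(t)=\frac1A\mathbb E\hat L(W_t)+\frac\lambda m\mathrm{KL}(P_t\,|\,\omega^{\otimes m})$. The Fokker–Planck equation gives $\mathcal F'=-D$, where
$$D(t)=\frac1m\sum_i\mathbb E\big|\lambda\nabla_i\log P_t(W_t)-\nabla\hat U_{W_t}(w_i)\big|^2 .$$
We have $|\hat L|\le C$ and $|\hat L-L|\le C\epsilon_n$. With (B.1), these give the bound on $\int_1^\infty D$ and the last assertion of the theorem.

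**Conditioning.** Fix $t$ and write $W=W_t$. Let $\Pi$ be a finite-rank orthogonal projection with $\sup_w\|\phi(w)-\Pi\phi(w)\|^2\le\delta_m$. Let $Z$ be a standard Gaussian vector in its range and $I$ a uniform index, with $W,Z,I$ independent. Define
$$Y=\Pi f_W+\varsigma Z,\qquad\varsigma=\delta_m/\sqrt d,\qquad\rho_t=\mathrm{Law}(w_I\mid Y).$$
Then $f_{\rho_t}=\mathbb E[f_W\mid Y]$.

Let $\tilde f$ be the projection of $Y$ onto the convex hull of $\{A\Pi\phi(w)\}_w$. This hull contains $\Pi f_W$, so
$$\|\tilde f-\Pi f_W\|^2\le\varsigma\langle Z,\tilde f-\Pi f_W\rangle .$$
The increments of $\langle Z,\phi(w)\rangle$ are dominated in $L^2$ by those of $\sqrt{q'(1)}\,g\cdot w$, with $g\sim\mathcal N(0,I_d)$. The Sudakov–Fernique inequality therefore gives $\mathbb E\sup_w\langle Z,\phi(w)\rangle\le C\sqrt d$. Since conditional expectation minimizes squared error,
$$\mathbb E\|f_W-f_{\rho_t}\|^2\le\mathbb E\|f_W-\tilde f\|^2\le C\varsigma\sqrt d+A^2\delta_m\le C\delta_m .\tag{B.2}$$

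**The conditional score.** The joint density $p$ of $(W,Y)$ satisfies
$$\nabla_i\log p=\nabla_i\log P_t+\frac A{m\varsigma}\nabla\langle Z,\phi\rangle(w_i).$$
Differentiating the density of $(w_I,Y)$ under the integral shows that
$$\nabla\log\rho_t(w_I)=\mathbb E[\nabla_I\log p\mid w_I,Y].$$
Thus $(\lambda\nabla\log\rho_t-\nabla U_{\rho_t})(w_I)$ is the conditional expectation of
$$\big(\lambda\nabla_I\log P_t-\nabla\hat U_W\big)+\nabla(\hat U_W-U_W)+\nabla(U_W-U_{\rho_t})+\frac{\lambda A}{m\varsigma}\nabla\langle Z,\phi\rangle,$$
evaluated at $w_I$.

The four terms have second moments at most $D(t)$, $C\epsilon_n^2$, $C\delta_m$ (by (B.2)) and $C\lambda^2d/(m\varsigma)^2=C\delta_m$. Jensen's inequality finishes the proof. ∎

### B.3 Proof of Lemma 3

Choose an orthonormal basis adapted to $V\oplus V^\perp$. Let $X_\alpha$ be the vector fields that rotate the coordinate planes within each factor of $\mathcal G$. They are divergence-free and satisfy $\sum_\alpha(X_\alpha\cdot v)^2\le|v|^2$.

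Write $U=U_\rho$ and $v=\lambda\nabla\log\rho-\nabla U$. Integration by parts gives
$$\lambda\int X_\alpha^2U\,d\rho=-\int X_\alpha U\,(X_\alpha U+X_\alpha\cdot v)\,d\rho\le\frac14\int(X_\alpha\cdot v)^2d\rho .$$
With $\Delta_{\mathcal G}=\sum_\alpha X_\alpha^2$, this yields $\lambda\int\Delta_{\mathcal G}U\,d\rho\le\mathcal D(\rho)/4$.

On $\sigma(w\cdot x)$, the operator $\Delta_{\mathcal G}$ acts in the same way through $w$ as through $x$. It annihilates $f^*$. Also, $-\Delta_{\mathcal G}\geq1$ on the orthogonal complement of the invariant functions, because $\Delta_{\mathcal G}$ is a sum of commuting spherical Laplacians. Hence
$$A\int\Delta_{\mathcal G}U\,d\rho=-\langle f_\rho,\Delta_{\mathcal G}f_\rho\rangle\ge\|f_\rho-f_{\bar\rho}\|^2 .$$
This bounds the first term in the lemma.

For a fixed potential $U'$, the functional $\int|\lambda\nabla\rho-\rho\nabla U'|^2/\rho\,d\omega$ is convex in $\rho$. Take $U'=U_{\bar\rho}$, which is invariant, and average over $\mathcal G$. We obtain $\mathcal D(\bar\rho)\le2\mathcal D(\rho)+C\|f_\rho-f_{\bar\rho}\|^2$. ∎

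## C Properties of Resting States

### C.1 Notations

Let $\rho$ be a resting state, let $U=U_\rho$, and let $d$ be large. Write
$$a=P_Vw,\qquad s=|a|^2,\qquad z=\sqrt d\,a,\qquad\partial=a\cdot\nabla_a,\qquad d_*=\tfrac{d-r-2}2 .$$
Both $\rho$ and $U$ depend only on $a$.

Let $\zeta$ be one coordinate of a uniform unit vector in $V^\perp$. Averaging $q(w\cdot w')$ over $SO(V^\perp)$ gives the kernel
$$\kappa(a,a')=\sum_jc_j^2\sum_{i=0}^{j/2}\binom j{2i}\mathbb E[\zeta^{2i}]\,(a\cdot a')^{j-2i}(1-s)^i(1-s')^i .\tag{C.1}$$
Thus $U=\langle f^*,\phi\rangle-A\int\kappa\,d\rho(a')$. Keeping only the terms with $i=0$ defines
$$R(a)=\langle f^*,\phi(w)\rangle-A\int q(a\cdot a')\,d\rho(a').$$
If $R_k$ is the homogeneous part of $R$ of degree $k$, then $|R-R_k|\le C|a|^{k+2}$.

We have $\mathbb E\zeta^{2i}\le Cd^{-\min(i,k/2)}$ and $\sum_j c_j^2j^22^j<\infty$. Termwise differentiation therefore gives
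$$|\partial^l(U-R)|\le C\Big(\frac{|a|^{k-2}}d+d^{-k/2}\Big),\qquad l=0,1,2.\tag{C.2}$$
In the same way, $|\kappa(a,a')-q(a\cdot a')|\le C/d$.

Under $\omega$, the density of $a$ is proportional to $(1-s)^{d_*}$. Define
$$\Phi=\frac U\lambda+d_*\log(1-s),\qquad F=\partial\Phi=\frac{\partial U}\lambda-\frac{2d_*s}{1-s},$$
$$Q=(\partial-k)F=\frac{(\partial-k)\partial U}\lambda+2d_*s\,\frac{k(1-s)-2}{(1-s)^2}.\tag{C.3}$$

Write the Lebesgue density of $a$ under $\rho$ as $Ge^\Phi$. For a function of $a$, the squared spherical gradient is at least $1-s$ times the squared Euclidean gradient. So $\mathcal D(\rho)\le\lambda^2$ implies
$$\int(1-s)|\nabla_a\log G|^2d\rho\le1.\tag{C.4}$$

### C.2 Radial Inequalities

**Lemma 6.** Let $\psi=\psi(s)$ be a $C^1$ function from $[0,1]$ to $[0,1]$. With $C$ depending only on $\psi,k,r$, the following hold.

(a) $\int\psi\,\partial U\,d\rho\ge-C\lambda$.

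(b) If $\psi^2\le1-s$, then $\int\psi F\,d\rho\le C$ and $\int\psi^2(\frac12F^2+Q)\,d\rho\le C$.

*Proof.* Integrate the divergence of $\chi Ge^\Phi a$ over the unit ball. For the functions $\chi$ used below, the factor $(1-s)^{d_*}$ removes the boundary term. By Cauchy–Schwarz and (C.4),
$$\Big|\int\big(\partial\chi+(r+F)\chi\big)d\rho\Big|=\Big|\int\chi\,\partial\log G\,d\rho\Big|\le\Big(\int\frac{\chi^2}{1-s}d\rho\Big)^{1/2}.\tag{C.5}$$

Take $\chi=\psi$ and put $X=\int\frac{\psi s}{1-s}d\rho$. The right side of (C.5) is at most $1+X$. Hence
$$\lambda^{-1}\int\psi\,\partial U\,d\rho\ge(2d_*-1)X-C,$$
which proves (a). If $\psi^2\le1-s$, the right side is at most $1$, which proves the first part of (b).

Now take $\chi=\psi^2B$, with $B=F-k-r$. Then
$$\partial\chi+(r+F)\chi=\psi^2\big(F^2+Q-r(r+k)\big)+2\psi(\partial\psi)B .$$
So (C.5) gives
$$\int\psi^2(F^2+Q)\,d\rho\le C+C\Big(\int\psi^2B^2d\rho\Big)^{1/2}\le C'+\frac12\int\psi^2F^2d\rho .\qquad∎$$

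### C.3 Dormant Neurons Control the Residual

**Lemma 7.** Fix $p_0,\Lambda_0>0$. If $\rho(|z|\le\Lambda_0)\ge p_0$ and $d$ is large, then
$$\max_{|\theta|=1}R_k(\theta)\le C(\log d)^{-2/k},$$
where $C$ may also depend on $p_0$ and $\Lambda_0$.

*Proof.* Let $\mathcal B=\{|z|\le\Lambda\}$, where $\Lambda=c_1(\log d)^{1/k}$ and $c_1$ is a small constant. By (C.2), on $\mathcal B$,
$$\Phi=R_k(z)/\beta+O(1+|z|^{k-2}).\tag{C.6}$$
In particular, $|\Phi|\le C\Lambda^k$ there.

Write the density of $z$ as $v^2e^\Phi$ with $v>0$. Then (C.4) gives $\int_{\mathcal B}|\nabla_zv|^2e^\Phi dz\le1/d$. Let $\bar v$ be the Lebesgue mean of $v$ on $\mathcal B$. For small $c_1$, the Poincaré inequality on a Euclidean ball gives
$$\int_{\mathcal B}(v-\bar v)^2e^\Phi dz\le C\Lambda^2e^{2C\Lambda^k}/d\le d^{-1/2}.$$
Therefore, for every measurable $E\subseteq\mathcal B$,
$$\Big|\rho(z\in E)^{1/2}-\bar v\Big(\int_Ee^\Phi dz\Big)^{1/2}\Big|\le d^{-1/4}.$$
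Taking $E=\{|z|\le\Lambda_0\}$ shows that $\bar v\ge c$. Taking $E=\mathcal B$ then shows that $\int_{\mathcal B}e^\Phi dz\le C$.

Restrict this last integral to the ball of radius $1/\Lambda$ around $\Lambda\theta/2$. By (C.6),
$$c\Lambda^{-r}\exp\big((\Lambda/2)^kR_k(\theta)/\beta-C\Lambda^{k-2}\big)\le C .$$
Hence $R_k(\theta)\le C/\Lambda^2$. ∎

## D Applications to Learning

### D.1 Proof of Proposition 4

Here $q(u)=u^k$. With $M=A\int a^{\otimes k}d\rho$, we have $R(a)=R_k(a)=\langle T-M,a^{\otimes k}\rangle$.

**Step 1: radial instability.** Put $u=a\cdot a'$. Since $\partial u=u$ and $\partial s=2s$,
$$(k-\partial)\big[u^{k-2i}(1-s)^i\big]=2i\,u^{k-2i}(1-s)^{i-1}.$$
Apply $\partial(k-\partial)$ to each term of (C.1).

- The term $i=0$ vanishes.
- The term $i=1$ contributes at least $2(1-s')u^{k-2}/d$, because $\mathbb E\zeta^2\geq1/d$.
- A term $i\ge2$ contributes at least $-Cs(1-s')d^{-i}u^{k-2i}$.

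For $i\ge2$ and any $\eta>0$, we have $d^{-i}u^{k-2i}\le\eta u^{k-2}/d+C_\eta d^{-k/2}$. Choosing $\eta$ small gives
$$\partial(k-\partial)\kappa\ge(1-s')u^{k-2}/d-Csd^{-k/2}.$$
The target term in $U$ is homogeneous of degree $k$, so $\partial-k$ annihilates it. By (C.3),
$$Q\ge\frac A{\lambda d}\int(1-s')(a\cdot a')^{k-2}d\rho(a')-\frac{Cs}\beta+2d_*s\frac{k(1-s)-2}{(1-s)^2}.\tag{D.1}$$
The first term is nonnegative because $k$ is even.

**Step 2: few neurons are at intermediate distance.** For $s\le1/4$ and large $d$, (D.1) gives $Q\ge ds/2$. Apply Lemma 6(b) with a cutoff $\psi\le\frac12$ that equals $\frac12$ on $[0,\frac18]$ and vanishes beyond $\frac14$. This gives
$$\int_{s\le1/8}|z|^2d\rho\le C.\tag{D.2}$$

Next take $\psi=1-s$. After multiplication by $\psi^2$, the last term of (D.1) is at least $-2d$. For large $d$, Lemma 6(b) therefore gives
$$\Big\|\int(1-s)^2a^{\otimes(k-2)}d\rho\Big\|^2\le\iint(1-s)^2(1-s')(a\cdot a')^{k-2}d\rho\,d\rho\le\frac{3\lambda d^2}A\le\frac{3\beta}A .$$
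Pair the tensor on the left with the tensor representing $|a|^{k-2}$. This bounds $\int(1-s)^2s^{k/2-1}d\rho$ by a multiple of $\sqrt\beta$. By Cauchy–Schwarz,
$$\int_{s>1/8}(1-s)\,d\rho\le C_1\beta^{1/4},\tag{D.3}$$
where $C_1$ depends only on $k,r,A$.

**Step 3: the reserve is not empty.** Lemma 6(a) with $\psi=1$, together with (C.2) and $\partial R=kR$, gives
$$\langle T-M,M\rangle=A\int R\,d\rho\ge-C/d.\tag{D.4}$$
Equivalently, $\|M-T/2\|^2\le\|T\|^2/4+C/d$. Hence
$$A\int s^{k/2}d\rho=\langle M,J\rangle\le A_0+o(1).$$
Using $1\le s^{k/2}+\frac k2(1-s)$ and (D.3), we obtain
$$\rho(s>1/8)\le1-\frac\gamma A+\frac k2C_1\beta^{1/4}+o(1).$$

Choose $\beta_0$ so that $\frac k2C_1\beta_0^{1/4}\le\gamma/(4A)$. Then $\rho(s\le1/8)\ge\gamma/(2A)$ for large $d$. By (D.2) and Markov's inequality, $\rho(|z|\le\Lambda_0)\ge\gamma/(4A)$ for some constant $\Lambda_0$. Lemma 7 now gives
$$\max_{|\theta|=1}R(\theta)\le C(\log d)^{-2/k}.\tag{D.5}$$

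**Step 4: optimality.** Let $M^\circ$ be the projection of $T$ onto the closed convex cone generated by $\{\theta^{\otimes k}:\theta\in V,\ |\theta|=1\}$. Then $M^\circ=\int\theta^{\otimes k}d\mu^\circ$ for a nonnegative measure $\mu^\circ$ of mass $\langle M^\circ,J\rangle\le\|T\|\|J\|$.

Projecting any tensor $\int w^{\otimes k}d\mu$ onto $V^{\otimes k}$ places it in this cone and does not increase its distance to $T$. Therefore
$$\mathrm{OPT}\ge\|f^*\|^2-\|T\|^2+\|T-M^\circ\|^2 .$$
On the other hand,
$$\|f_\rho-f^*\|^2=\|f^*\|^2-\|T\|^2+\|T-M\|^2+O(1/d).$$
Finally, convexity, (D.4) and (D.5) give
$$\|T-M\|^2-\|T-M^\circ\|^2\le2\langle T-M,M^\circ-M\rangle\le2\int R\,d\mu^\circ+\frac Cd\le C(\log d)^{-2/k}.\qquad∎$$

### D.2 Proof of Proposition 5

Let $\nu$ be the law of $s$ under $\rho$, and regard $\nu^*$ as a law of $s$ as well. Let $\mathcal P=\{p:c_{2p}\ne0\}$. For $p\in\mathcal P$, set
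$$e_p=c_{2p}^2\,\mathbb E\theta_1^{2p}>0,\qquad b_p=\int s^p\,d(\nu^*-\nu).$$
Rotation invariance, or evenness when $r=1$, gives
$$R=\sum_{p\in\mathcal P} e_pb_ps^p,\qquad\|f_\rho-f^*\|^2=\sum_{p\in\mathcal P}e_pb_p^2+O(1/d).$$

Suppose that the loss stays bounded away from zero along a sequence $d\to\infty$. Pass to weak limits of $\nu$ and $\nu^*$, keeping the same notation. The limit $u(s)=\sum_p e_pb_ps^p$ is nonconstant and analytic near $[0,1]$. By (C.2), $\partial^lU\to\partial^lu$ uniformly for $l\le2$.

**Step 1: stability of the limit.** We claim the following.

1. In $(0,1)$, the measure $\nu$ consists of finitely many atoms $s_1<\dots<s_N$. At each of them, $u'(s_i)=0$ and $u''(s_i)\le0$.
2. If $\nu\{1\}>0$, then $u'(1)\ge0$.
3. If $\nu\{0\}>0$, then $b_{k/2}\le0$.

Take $\psi=1-s$ in the second inequality of Lemma 6(b), and multiply by $\lambda^2$. Since $\lambda d\to0$ and $\lambda\psi^2Q$ is bounded, we get $\int(1-s)^2(\partial u)^2d\nu=0$. So, in $(0,1)$, the measure $\nu$ is supported on the finitely many zeros of $u'$.

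Next take $\psi$ to be a small bump at $s_i$, and multiply the same inequality by $\lambda$. In the limit, $(\partial-k)\partial u(s_i)=4s_i^2u''(s_i)\le0$. This proves claim 1. Claim 2 follows from Lemma 6(a) with $\psi$ supported near $1$.

For claim 3, suppose that $b_{k/2}>0$. For a small constant $s_0$ and large $d$, on $\{s\le s_0\}$ we have
$$F\ge c|z|^k-C(1+|z|^{k-2})\ge|z|^2-C .$$
The first inequality of Lemma 6(b) then gives $\int_{s\le s_0/2}|z|^2d\rho\le C$. Also, $\liminf\rho(s<s_0/2)\ge\nu\{0\}>0$. So Lemma 7 applies and yields $b_{k/2}\le0$, a contradiction.

**Step 2: signs of the mass difference.** Let $\iota_0,\iota_1\in\{0,1\}$ indicate whether $\nu$ has atoms at $0$ and at $1$. Consider the nonempty alternating word of signs
$$\xi_1\cdots\xi_\ell=(+)^{\iota_0}(-\,+)^N(-)^{\iota_1}.$$

Put $S(s)=(\nu^*-\nu)((s,1])$, so that $b_p=p\int_0^1s^{p-1}S\,ds$. The function $S$ is nonincreasing on each of the $N+1$ intervals cut out by the $s_i$. It is nonpositive on the first interval if $\iota_0=0$. It is nonnegative on the last interval if $\iota_1=0$. Hence there are points $0=\tau_0\le\dots\le\tau_\ell=1$ with
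$$\xi_iS\ge0\quad\text{a.e. on }(\tau_{i-1},\tau_i).\tag{D.6}$$

**Step 3: signs of the coefficients.** We use Descartes' rule of signs [PS76]: inside its interval of convergence, a nonzero real power series has at most as many positive zeros, counted with multiplicity, as its coefficients have sign changes.

We will find $p_1<\dots<p_\ell$ in $\mathcal P$ with
$$\xi_ib_{p_i}\le0\quad\text{for all }i.\tag{D.7}$$

Form a second alternating word as follows. Start with the sign of $u'$ just to the right of $0$. Append one letter for each zero of $u'$ in $(0,1]$, in increasing order and with multiplicity. By Descartes' rule, this word is a subsequence of the signs of the nonzero $b_p$.

Each $s_i$ supplies a step from $+$ to $-$. For a simple zero, this follows from $u''(s_i)<0$. A multiple zero supplies two consecutive steps, one of which goes from $+$ to $-$. If $\iota_1=1$, then either $u'(1)>0$ or there is a further step at $1$, and both cases supply a later $+$. The word therefore contains $(+\,-)^N(+)^{\iota_1}$.

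If $\iota_0=1$, claim 3 gives $b_{k/2}\le0$. The index $k/2$ has then not been used, and we take $p_1=k/2$. This proves (D.7).

**Step 4: contradiction.** Suppose first that the $\tau_i$ are distinct. Choose a nonzero polynomial $g=\sum_{i=1}^\ell g_is^{p_i-1}$ that vanishes at $\tau_1,\dots,\tau_{\ell-1}$. By Descartes' rule, its coefficients alternate in sign, and these zeros are simple and are its only positive zeros. After scaling,
$$\sum_i|g_i|=1,\qquad\xi_ig_i\ge0,\qquad\xi_ig\ge0\ \text{ on }(\tau_{i-1},\tau_i).$$
If some of the $\tau_i$ coincide, perturb them and take a limit to obtain a polynomial with the same three properties.

By (D.6), $gS\ge0$ almost everywhere. The polynomial $g$ has finitely many zeros, and $S$ is not almost everywhere zero because $u\ne0$. Using (D.7),
$$0<\int_0^1gS\,ds=\sum_i\frac{g_ib_{p_i}}{p_i}\le0 .$$
This contradiction proves the proposition. ∎

## E Proof of Theorem 4

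**The teacher.** On $V=\mathbb R^{19}$, let $p_j(a)=\sum_ia_i^j$, and define
$$H=-p_6+\tfrac59p_2p_4-\tfrac{10}{207}p_2^3 .$$
The Euclidean Laplacians of $p_6$, $p_2p_4$ and $p_2^3$ are $30p_4$, $54p_4+12p_2^2$ and $138p_2^2$. So $H$ is harmonic.

For $j\in\{3,4,5\}$, let $\mu_j$ be uniform on the unit vectors that have exactly $j$ nonzero coordinates, each equal to $\pm j^{-1/2}$. On the unit sphere,
$$H=\sum_i\varphi(a_i^2)-\tfrac{10}{207},\qquad\varphi(u)=\tfrac59u^2-u^3 .$$
For these $j$, direct substitution gives
$$\varphi''(1/j)<0,\qquad\varphi'(1/j)>0=\varphi'(0),\qquad j\varphi(1/j)>\tfrac{10}{207}.$$
Thus every atom of $\mu_j$ is a strict local maximum of $H$ on the sphere, with positive value. We take $\rho^*=(\mu_3+\mu_4+\mu_5)/3$.

**The trap.** The sextic forms invariant under signed permutations have basis $p_2^3,p_2p_4,p_6$. Their integrals against $\mu_j$ are $1,j^{-1},j^{-2}$. By the Vandermonde determinant, the sixth moment tensors of the three $\mu_j$ span the invariant tensors.

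So, for each $\delta\geq0$, some signed combination $\chi$ of the $\mu_j$ satisfies
$$\int(a\cdot\theta)^6d\chi=H(a)-\delta|a|^6 .$$
Taking Laplacians shows that $\int(a\cdot\theta)^4d\chi=-\frac{23}5\delta|a|^4$. It also shows that $\chi$ has total mass $-c'\delta$ for a constant $c'>0$.

Take $\delta=0$ if $A=1$, and a small $\delta>0$ otherwise. For small $\eta>0$, the measure $\mu_0=\rho^*-\eta\chi$ is positive. Its mass is $1$ in the first case and less than $A$ in the second. With $f_0=\int\phi\,d\mu_0$, we have
$$U_0(a):=\langle f^*-f_0,\phi(w)\rangle=\eta c_6^2\big(H(a)-\delta|a|^6\big)-\tfrac{23}5\eta c_4^2\delta|a|^4 .$$
In particular, $L_0:=\frac12\|f^*-f_0\|^2$ is a positive constant.

Call the atoms of $\mu_0$ *sites*, and include the origin as a site when $A>1$. Every site $v$ is a strict local maximum of $U_0$ on the unit ball of $V$. Choose $\varrho,\Gamma>0$ such that, for every site,

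- $U_0(a)\le U_0(v)$ when $|a-v|\le2\varrho$;
- $U_0(a)\le U_0(v)-\Gamma$ on the shell $\varrho\le|a-v|\le2\varrho$.

Assign a site $v_i$ to each neuron so that every nonzero site $v$ receives output weight $\mu_0\{v\}+O(1/m)$. Let
$$\Omega=\{W:\max_i|P_Vw_i-v_i|\le2\varrho\}.$$
On $\Omega$, we have $\langle f^*-f_0,f_W-f_0\rangle\le C/m$. Expanding the square gives
$$L(W)\ge L_0+\tfrac12\|f_W-f_0\|^2-C/m\qquad(W\in\Omega).\tag{E.1}$$

**A bottleneck.** Fix a small constant $\alpha>0$. Let $\Omega_1$ be the set where $L\le L_0+\alpha$ and $\max_i|P_Vw_i-v_i|\le\varrho$. We show that
$$\pi(\Omega\setminus\Omega_1)\le(m+1)e^{-c/\lambda}\pi(\Omega).\tag{E.2}$$
We use two facts: $1/\lambda\geq d^2/\beta$, and a spherical cap of constant radius has measure at least $c^d$.

Place each neuron with $v_i\ne0$ at its site. Place the others independently and uniformly on the unit sphere of $V^\perp$. The expected loss is $L_0+o(1)$, so some such configuration has loss at most this value. Perturbing each neuron within a small cap gives a subset of $\Omega$ of volume at least $c^{md}$ on which $L\le L_0+\alpha/2$. Since $|\hat L-L|\le C/d$,
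$$\pi(L>L_0+\alpha)\le e^{-cm/\lambda}\pi(\Omega).$$

Now suppose that $W\in\Omega$ and $L(W)\le L_0+\alpha$. By (E.1), $\|f_W-f_0\|\le2\sqrt\alpha$. Moving one neuron changes $f_W$ by $O(1/m)$. Given the other neurons, the $\pi$-density of $w_i$ is therefore proportional to $e^{(U_0+E)/\lambda}$, where $|\nabla E|\le C\sqrt\alpha+o(1)$.

For small $\alpha$, the oscillation of $E$ is at most $\Gamma/4$. Compare the shell of $v_i$ with a cap of constant radius that projects near $v_i$ and on which $U_0\ge U_0(v_i)-\Gamma/4$. The ratio of their conditional probabilities is at most $C^de^{-\Gamma/(2\lambda)}$. Integrating over the other neurons and summing over $i$ proves (E.2).

**Conclusion.** Let $g$ be the function of $\max_i|P_Vw_i-v_i|$ that equals $1$ up to $\varrho$, decreases linearly, and vanishes from $2\varrho$ on. Its Dirichlet form satisfies
$$\mathcal E(g)=\lambda\int|\nabla g|^2d\pi\le C\pi(\Omega\setminus\Omega_1).$$

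Start the dynamics from the law $g\pi/\pi(g)$, and let $\mathcal L$ be the generator. Reversibility and the spectral theorem give
$$\mathbb P(W_t\in\Omega)\ge\frac{\pi(g\,e^{t\mathcal L}g)}{\pi(g)}\ge\frac{\pi(g^2)-t\mathcal E(g)}{\pi(g)}\ge1-C(1+t)me^{-c/\lambda}.$$
The right side tends to $1$ uniformly over $t,m\le e^d$. By (E.1), $\mathbb E\|f_t-f^*\|^2\ge L_0$ for large $d$. ∎
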